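# Optimal Generalization Bounds for Weight-Normalized Residual Networks of Any Depth and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case Rademacher complexity of $\ell_{p,q}$ weight-normalized residual networks (ResNets), up to a constant depending only on $p$. The networks have biases and an activation after every addition. Chen, Mo, Yang and Wang gave a bound of order $\sqrt{k}\,(d_0^{1/p^*}P+B)/\sqrt n$, where $k$ is the number of blocks, $d_0$ is the input dimension, and $P$ and $B$ collect the weight and bias norms. For $1<p\le 2$ we improve this to $(P+B)/\sqrt n$ for arbitrary Lipschitz activations. The depth factor and the dimension factor disappear together, and no logarithm replaces them. We also find the optimal dimension factor for all other $p$, and prove a matching lower bound for ReLU networks for every $(p,q)$. Parallel results cover learned activations, unconstrained biases, and pooling shortcuts.

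## 1 Introduction

Residual connections [He *et al.*, 2016] are the standard way to train very deep networks. Since such networks are large in every direction, a useful capacity bound should depend on the norms of the weights and not on the size of the architecture.

For plain networks, the exponential depth factor of [Neyshabur *et al.*, 2015] was reduced to a square root by [Golowich *et al.*, 2018]; see also [Xu and Wang, 2018], [Sellke, 2023]. For ResNets, [Chen *et al.*, 2019] obtained a square root of the depth multiplied by a power of the input dimension. With Frobenius norms, the combined factor is $\sqrt{kd_0}$.

The dimension factor has no counterpart in plain networks. Shortcuts carry all input coordinates through all blocks at no cost in norm, and the activations bend each coordinate separately. A readout $\mathbf w$ of unit $\ell_p$-norm then meets $d_0$ nonlinear features with total weight $\|\mathbf w\|_1$, which can equal $d_0^{1/p^*}$. So even a depth-free bound in terms of total path weight leaves this factor in place. In other terms, the shortcut is a reference matrix of large Frobenius norm. Bounds around reference matrices are known for one hidden layer, up to logarithms [Daniely and Granot, 2024] or for smooth activations [Magen and Shamir, 2023], and the former paper asks about deeper networks. Our question is whether a ResNet pays anything for its depth or its dimension.

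We make three contributions.

1. We bound the complexity of a ResNet class by that of its zero-weight networks, multiplied by the norm product.
2. We deduce a generalization bound that improves the main theorem of [Chen *et al.*, 2019] for every $(p,q)$, and show that its complexity term is optimal.
3. We extend the result to learned activations, unconstrained biases, and shortcuts that mix coordinates.

Section 2 defines the function class, and Section 3 estimates its Rademacher complexity. Section 4 gives the generalization bound and comparisons. Sections 5 and 6 contain the extensions. Complete proofs are in the appendices.

## 2 Preliminary

Let $1\le p,q\le\infty$, and write $r=p^*$ for the conjugate exponent. The input space is $\mathcal X=\{\mathbf x\in\mathbb R^{d_0}:\|\mathbf x\|_r\le1\}$. The norm $\|\mathbf W\|_{p,q}$ is the $\ell_q$-norm of the vector of $\ell_p$-norms of the rows. Let $\mathcal L$ be the set of 1-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. The letter $C$ denotes constants depending only on $p$.

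A network computes $\mathbf h_0=\mathbf x$,

$$\mathbf h_l=\sigma\big[\mathbf W_{l,2}\,\sigma[\mathbf W_{l,1}\mathbf h_{l-1}+\mathbf b_{l,1}]+\mathbf b_{l,2}+\mathbf I_l\mathbf h_{l-1}\big],\qquad l=1,\dots,k,$$

and outputs $f(\mathbf x)=\sigma[\mathbf w^T\mathbf h_k+b]$. The matrix $\mathbf W_{l,j}$ has $d_{l,j}$ rows.

(1) Each neuron may have its own activation in $\mathcal L$, possibly the identity. The activations are *fixed* if they are specified in advance, and *learned* if they range over $\mathcal L$.

(2) Until Section 6, each $\mathbf I_l$ is a fixed *coordinate shortcut*: a $0/1$ matrix with at most one $1$ in each row and column. This covers identities, zero padding and subsampling, and it is how we read the dimension-matching matrices of [Chen *et al.*, 2019].

**Definition 2.1.** *The class $\mathcal{RN}$ consists of the networks with*
$$\|\mathbf W_{l,j}\|_{p,q}\le c_{l,j},\quad \|\mathbf b_{l,j}\|_q\le c'_{l,j},\quad \|\mathbf w\|_p\le c_{k+1},\quad |b|\le c'_{k+1}.$$

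With $c'=c$, this contains the class of [Chen *et al.*, 2019], where weights and biases are constrained jointly.

**Definition 2.2.** *Put $\omega_{l,j}=d_{l,j}^{[1/r-1/q]_+}$ and*
$$a_l=c_{l,1}c_{l,2}\,\omega_{l,1}\omega_{l,2},\qquad e_l=\omega_{l,2}\,(c_{l,2}\omega_{l,1}c'_{l,1}+c'_{l,2}),$$
$$P=c_{k+1}\prod_{l=1}^k(1+a_l),\qquad B=c'_{k+1}+c_{k+1}\sum_{l=1}^ke_l\prod_{i>l}(1+a_i),$$
$$\kappa=\begin{cases}\sqrt{\min\{n,1+\log d_0\}}&p=1,\\ 1&1<p\le2,\\ \min\{n,d_0\}^{1/2-1/p}&p>2.\end{cases}$$

Activations that are $\rho$-Lipschitz and vanish at zero reduce to this setting on dividing $\mathbf h_l$ by $\rho^l$. The block factor $1+a_l$ then becomes $\rho+\rho^2a_l$. The factor $1+\rho^2a_l$ stated in [Chen *et al.*, 2019] is larger when $\rho<1$. It is invalid when $\rho>1$, as $\sigma(u)=\rho u$ with negligible residual weights shows.

## 3 The Estimation of the Rademacher Complexity

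**Definition 3.1.** *For $S=(\mathbf x_1,\dots,\mathbf x_n)$ and independent uniform signs $\epsilon_i$,*
$$\hat{\mathfrak R}_S(\mathcal{RN})=\mathbb E\sup_{f\in\mathcal{RN}}\frac1n\sum_{i=1}^n\epsilon_if(\mathbf x_i).$$

**Definition 3.2.** *The skeleton $\Psi$ is the set of maps $\mathbf x\mapsto\mathbf h_l(\mathbf x)$, $0\le l\le k$, of networks whose weights and biases all vanish. Its complexity is*
$$\Lambda_S=\max_{\emptyset\ne A\subset\{1,\dots,n\}}\frac1{\sqrt{|A|}}\,\mathbb E\sup_{\psi\in\Psi}\Big\|\sum_{i\in A}\epsilon_i\psi(\mathbf x_i)\Big\|_r .$$

The first theorem says that the weights only rescale this quantity.

**Theorem 3.3.** *Reduction to the Skeleton. Let $p>1$, and let the activations range over any prescribed set of assignments from $\mathcal L$. For every sample $S$,*
$$\hat{\mathfrak R}_S(\mathcal{RN})\le C\,\frac{\Lambda_SP+B}{\sqrt n}.$$

**Theorem 3.4.** *Complexity of the Skeleton. Let $p>1$ and $S\subset\mathcal X$. If $p\ne2$, or if the activations are fixed, then $\Lambda_S\le C\kappa$. If $p=2$ and the activations are learned, then $\Lambda_S\le C\sqrt{\log(2\min\{n,d_0\})}$.*

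**Theorem 3.5.** *The Rademacher Complexity of $\mathcal{RN}$. For fixed activations, all $p,q$, and every $S\subset\mathcal X$,*
$$\hat{\mathfrak R}_S(\mathcal{RN})\le C\,\frac{\kappa P+B}{\sqrt n}.$$
*Conversely, take ReLU activations, $k\ge1$, a common width $d_{l,2}=d>2d_0$, zero padding for $\mathbf I_1$, and identities for the other shortcuts. For all $p,q,n$, all inner widths and all norm bounds, some $S\subset\mathcal X$ satisfies*
$$\hat{\mathfrak R}_S(\mathcal{RN})\ge c\,\frac{\kappa P+B}{\sqrt n},$$
*where $c>0$ is universal.*

The proof of Theorem 3.3 has three ingredients. A counting argument shows that, after a correction by the oscillation, convex combinations and activations usually leave the best correlation with random signs unchanged. A random rescaling makes this hold for all shortcut channels together, in an $\ell_r$ sense. Finally, large input entries are confined to small subsamples, where the unknown constant can be bounded in terms of itself.

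## 4 The Generalization Bound for Weight-Normalized ResNets

**The Regression Problem.** Let $(\mathbf x_i,y_i)$, $i\le n$, be i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Fix a loss $g:\mathbb R\times\mathcal Y\to[0,1]$ that is $\gamma$-Lipschitz in its first argument. The generalization error of the class is
$$\mathrm{GE}=\sup_{f\in\mathcal{RN}}\Big|\mathbb E_{\mathcal D}\,g(f(\mathbf x),y)-\frac1n\sum_{i=1}^ng(f(\mathbf x_i),y_i)\Big|.$$

### 4.1 Main Results

**Theorem 4.1.** *For fixed activations and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{GE}\le\sqrt{\frac{\log(2/\delta)}{2n}}+C\gamma\,\frac{\kappa P+B}{\sqrt n}.$$

Indeed, with probability at least $1-\delta/2$, each one-sided deviation of a $[0,1]$-valued class is at most twice its expected Rademacher complexity plus $\sqrt{\log(2/\delta)/(2n)}$. Composition with the loss multiplies the complexity by at most $\gamma$. Both facts are in [Mohri *et al.*, 2012], and Theorem 3.5 completes the proof.

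**Corollary 4.2.** *Let $1<p\le2$ and $1/p+1/q\ge1$, as for the Frobenius norm. For networks without biases, with probability at least $1-\delta$,*
$$\mathrm{GE}\le\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{C\gamma\,c_{k+1}}{\sqrt n}\prod_{l=1}^k(1+c_{l,1}c_{l,2}).$$

### 4.2 Comparisons

In our notation, the complexity term of [Chen *et al.*, 2019, Theorem 4.3] is at least of order
$$\sqrt{k+1}\;\frac{d_0^{1/p^*}P+B}{\sqrt n},$$
with a further $P\sqrt{\log(2d_0)/n}$ when $p=1$. Theorem 4.1 removes $\sqrt{k+1}$ for every $p$, and gains a power of $d_0$ for every $p>1$. For example, take $p=q=2$, $c_{l,1}c_{l,2}=1/k$, $c_{k+1}=1$ and no biases. The rate improves from $\sqrt{kd_0/n}$ to $1/\sqrt n$.

The closest size-independent ResNet bound is that of [Yun *et al.*, 2019]. It treats ReLU blocks with no activation after the addition, and has $\prod_l(1+2a_l)$ in place of $\prod_l(1+a_l)$. This is roughly the square of our product when the $a_l$ are small, and $2^k$ times larger when they are large. The weighted path norm of [E *et al.*, 2019] also charges a constant factor for each nonlinearity on a path. The depth-uniform results of [Marion, 2023] and [Huang *et al.*, 2026] concern branches scaled by $1/k$, again with no activation after the addition. The ResNet bounds of [Nakhleh and Nowak, 2026] retain an explicit dependence on depth.

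Bounds that use spectral norms can be smaller on particular networks, but they do not give Theorem 3.5. The bound of [Bartlett *et al.*, 2017] allows reference matrices, at the price of logarithms and an $\ell_{2,1}$-norm. The width-free bound of [Shamir, 2026] has rate $n^{-1/4}$ up to logarithms and does not cover reference matrices.

## 5 Parallel Extensions for DNN, Learned Activations and Free Biases

**Corollary 5.1.** *Branches of Any Depth. The upper bounds hold when the $l$th branch has any number of layers, with*
$$a_l=\prod_jc_{l,j}\omega_{l,j},\qquad e_l=\sum_jc'_{l,j}\omega_{l,j}\prod_{i>j}c_{l,i}\omega_{l,i}.$$

One-layer branches give plain networks $\mathbf h_l=\sigma[\mathbf U_l\mathbf h_{l-1}]$ with $\|\mathbf U_l-\mathbf I\|_{2,2}\le c_l$. Their complexity is at most $Cc_{k+1}\prod_l(1+c_l)/\sqrt n$. This answers the question of [Daniely and Granot, 2024] at every depth in the case of identity reference matrices.

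**Corollary 5.2.** *Learned Activations. For $p\ne2$, the upper bound of Theorem 3.5 holds with learned activations. For $p=2$ it holds with $\sqrt{\log(2\min\{n,d_0\})}$ in place of $\kappa$, and this factor cannot be improved in order.*

**Corollary 5.3.** *Free Biases. Replace all bias constraints by the single constraint $|f(\mathbf 0)|\le B_0$. If $p\ne2$, or if the activation is ReLU, then the complexity is at most $(C\kappa P+B_0)/\sqrt n$.*

## 6 Parallel Extensions for Pooling Shortcuts

Convolutional ResNets often average coordinates along a shortcut. Call a fixed matrix $\mathbf I_l$ *admissible* if its entrywise absolute value $|\mathbf I_l|$ has operator norm at most $1$ on $\ell_r$. It suffices that all absolute row and column sums be at most $1$. Average pooling and doubly stochastic matrices are examples.

**Theorem 6.1.** *Take ReLU activations and admissible shortcuts, of which $k_0$ are not coordinate shortcuts. For all $p,q$ and every $S\subset\mathcal X$,*
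$$\hat{\mathfrak R}_S(\mathcal{RN})\le C\sqrt{\log(k_0+2)}\;\frac{\kappa P+B}{\sqrt n}.$$

A bounded number of pooling stages therefore costs only a constant. If every shortcut mixes coordinates, the factor $\sqrt{kd_0}$ of the Frobenius case is still reduced to $\sqrt{\log(k+2)}$.

## 7 Conclusion

### 7.1 Guidance on parameters

For $1<p\le2$ and $1/p+1/q\ge1$, it is enough to control $\sum_lc_{l,1}c_{l,2}$, the readout norm and the bias term. Subject to these budgets, blocks, channels and input features can be added without changing the order of the bound.

### 7.2 Future work

We have not optimized the constants or their dependence on $p$. We do not know whether the logarithm in Theorem 6.1 is necessary. Our results do not cover shortcuts that are bounded only in spectral norm.

## Appendix A: Hulls under Activations

We identify a neuron with its vector of values on the sample. Thus $x^j\in\mathbb R^n$ is the $j$th input coordinate. Scalar functions act coordinatewise. Write $\mathcal W(T)=\mathbb E\sup_{t\in T}\langle\epsilon,t\rangle$ and $\operatorname{osc}(t)=\max_it_i-\min_it_i$.

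For a nonempty bounded symmetric set $T\subset\mathbb R^n$, let $[T]$ be the smallest convex set that contains $T$ and is stable under every $\phi\in\mathcal L$. It is symmetric. Since $\phi(\alpha\,\cdot)/\alpha\in\mathcal L$ for $\alpha>0$,
$$t\in\alpha[T],\ \ t'\in\alpha'[T],\ \ \phi\in\mathcal L\quad\Longrightarrow\quad\phi(t\pm t')\in(\alpha+\alpha')[T].\tag{1}$$

For $\phi\in\mathcal L$ and an interval $J=[a,b]$, the lengths satisfy
$$2|\phi(J)|\le|J|+|\phi(b)-\phi(a)|.\tag{2}$$
To see this, let $u\le u'$ be points where the two extreme values of $\phi$ on $J$ are attained. Then $u'-u\ge|\phi(J)|$ and $|\phi(b)-\phi(a)|\ge|\phi(J)|-(u-a)-(b-u')$.

The next proof uses the linear algebra method in the form of [Alon *et al.*, 1991]. Its binomial ratio is the one that the reflection principle gives for a single walk [Gnedenko and Korolyuk, 1951].

**Lemma A.1.** *Let $n$ be even, and let $z$ be uniform on $\mathcal Z=\{z\in\{\pm1\}^n:\sum_iz_i=0\}$. For an integer $N\ge1$, put*
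$$F_z(t)=\langle z,t\rangle+2N\operatorname{osc}(t).$$
*For every nonempty bounded symmetric $T$,*
$$\mathbb P\Big(\sup_{[T]}F_z>\sup_TF_z\Big)\le\binom n{n/2-N}\Big/\binom n{n/2}\le e^{-N^2/n}.$$

*Proof.* **Step 1: one activation.** For $s\in\mathbb R^n$, let $J=[\min s,\max s]$ and $G(u)=\sum_iz_i1\{s_i>u\}$. Define
$$\Theta_z(s)=\int_J\big(|G(u)+N|+N\big)\,du .$$
Since $z$ is balanced, $F_z(s)=\int_J(G+2N)$ and $\langle z,\phi(s)\rangle=\int_J\phi'G$. Let $\eta\in\{\pm1\}$ satisfy $\eta\int_J\phi'\ge0$. By (2),
$$F_z(\phi(s))\le\int_J\big(\phi'\,(G+\eta N)+N\big)\le\int_J\big(|G+\eta N|+N\big)=\Theta_z(\eta s).\tag{3}$$

**Step 2: counting.** Let $U\subset\mathbb R^n$ be finite, let $o:U\to\mathbb R$ be arbitrary, and put $\Phi(z)=\max_U(\Theta_z+o)$. We claim that
$$E=\{z\in\mathcal Z:\Phi(z)>\max_U(F_z+o)\}$$
has at most $\binom n{n/2-N}$ elements. Strict inequalities survive small perturbations, so we may assume that each $s\in U$ has distinct coordinates.

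Fix $z\in E$ and a maximizer $s$ of $\Theta_z+o$. Index the coordinates so that $s_1>\dots>s_n$. For $y\in\mathcal Z$, let $W_y(i)=N+\sum_{j\le i}y_j$. This walk starts and ends at $N$, and
$$\Theta_y(s)=\sum_{i=1}^{n-1}\big(|W_y(i)|+N\big)(s_i-s_{i+1}).$$
Because $\Theta_z(s)>F_z(s)$, the walk $W_z$ takes a negative value. Hence it vanishes at some time $\tau$.

For each step $i\le\tau$ at which $|W_z|$ increases, put $v=|W_z(i-1)|$ and take the following affine function of $y$:
$$W_y(i-1)+vy_i\quad\text{if }v\ge1,\qquad\qquad 1+z_iy_i\quad\text{if }v=0.$$
There are $(\tau-N)/2$ such steps. Do the same for the first $n-\tau$ steps of the reversed walks $i\mapsto W_y(n-i)$, whose increments are $-y_{n+1-i}$. Let $Q_z$ be the product of all these functions. It has degree at most $n/2-N$, and $Q_z(z)\ne0$.

Suppose that $Q_z(y)\ne0$. Then $|W_y(i)|\ge|W_z(i)|$ for all $i$, by induction from each end. Indeed, the walks have the same parity. The inequality could first fail only if both had modulus $v\ge1$, with $W_z$ moving away from zero and $W_y$ moving toward zero. In that case the corresponding factor vanishes.

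If the moduli agree at all times, then $y=z$, because the factors with $v=0$ fix the direction of each departure from zero. Consequently
$$Q_z(y)\ne0,\ \ y\ne z\quad\Longrightarrow\quad\Phi(y)\ge\Theta_y(s)+o(s)>\Phi(z).$$
The functions $Q_z$, $z\in E$, are therefore linearly independent on $\mathcal Z$. To check this, evaluate a nontrivial combination at a point $z$ of smallest $\Phi$ among those with a nonzero coefficient.

In the variables $u_i=(1+y_i)/2$, the monomials $u_A=\prod_{i\in A}u_i$ satisfy $(n/2-|A|)u_A=\sum_{i\notin A}u_{A\cup\{i\}}$ on $\mathcal Z$. So polynomials of degree at most $n/2-N$ are spanned there by the $\binom n{n/2-N}$ monomials of exactly that degree. This proves the claim.

**Step 3: the whole hull.** For each $z$ with $\sup_{[T]}F_z>\sup_TF_z$, choose a vector witnessing the inequality. It is derived from $T$ by finitely many operations. Let $U$ consist of all vectors in these derivations and their negatives.

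Put $U_0=U\cap T$. Let $U_{i+1}$ consist of the elements of $U$ that are convex combinations of $U_i$, or have the form $\phi(s)$ with $s\in U_i$. These sets are symmetric and exhaust $U$. The *rank* of $t$ is the first $i$ with $t\in U_i$.

Take $o=-\delta\cdot\mathrm{rank}$, with $\delta>0$ so small that no element of $U_0$ maximizes $F_z+o$ for any of the chosen $z$. By convexity of $F_z$, a convex combination of lower-rank elements is not a maximizer either. So a maximizer has the form $\phi(s)$ with $s$ of lower rank. By (3), $z\in E$.

Finally, for $N\le n/2$ the binomial ratio is $\prod_{i=1}^N\big(1-\frac N{n/2+i}\big)\le e^{-N^2/n}$. For larger $N$, the set $E$ is empty. ∎

We couple $z$ with $\epsilon$ by flipping $|\sum_i\epsilon_i|/2$ uniformly chosen signs of the majority type. Then $\|z-\epsilon\|_1=|\sum_i\epsilon_i|$.

**Lemma A.2.** *Let $n\ge1$, $s\ge1$, and let $T\subset[-L,L]^n$ be nonempty and symmetric. Then*
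$$\Big\|\sup_{t\in[T]}\langle\epsilon,t\rangle\Big\|_{L_s}\le\mathcal W(T)+CL\sqrt{sn}.$$

*Proof.* For even $n$, Lemma A.1 gives $\sup_{[T]}\langle z,t\rangle\le\sup_T\langle z,t\rangle+4NL$, except with probability $e^{-N^2/n}$. Summing over $N$ and using the coupling yields $\mathcal W([T])\le\mathcal W(T)+CL\sqrt n$. For odd $n$, discard one coordinate at cost $L$. Since $[T]\subset[-L,L]^n$, the bounded differences inequality gives the moment bound. ∎

The next lemma treats many channels with a single failure probability. Converting an $\ell_s$-norm into a maximum by exponential variables is a known device; see [Andoni, 2017].

Let $F$ be a random sublinear function such that $\mathbb P(\sup_{[T]}F>\sup_TF)\le\eta$ for all nonempty bounded symmetric $T$. Let $K$ be one such set, and put $M=\sup_KF\ge0$. For finitely many $j$, let $\mathcal A_j$ be a nonrandom set of pairs $(t,\beta)\in\mathbb R^n\times[0,\infty)$, symmetric in $t$, on which $t/(1+\beta)$ is bounded. Define
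$$T_j(\alpha)=K\cup\{t/(\beta+\alpha):(t,\beta)\in\mathcal A_j\},$$
$$y_j^-=\inf\{\alpha>0:\sup_{T_j(\alpha)}F\le M\},\qquad y_j^+=\inf\{\alpha>0:\sup_{[T_j(\alpha)]}F\le M\}.$$
Both conditions persist when $\alpha$ increases, and $y_j^-\le y_j^+\le\infty$. If some $y_j^+$ is finite, then $\sup_{[K]}F=M$.

**Lemma A.3.** *For $s>0$ and weights $\pi_j>0$, put $V^\pm=\exp\big(-\sum_j\pi_j(y_j^\pm)^s\big)$. Then $\mathbb E(V^--V^+)\le\eta$.*

*Proof.* Let $E_j$ be standard exponential variables, independent of each other and of $F$, and put $\alpha_j=(E_j/\pi_j)^{1/s}$. Given $F$, the event that $\alpha_j>y_j^-$ for all $j$ has probability $V^-$. The event that $\alpha_j\ge y_j^+$ for all $j$ has probability $V^+$. If the first occurs and the second does not, then $T=\bigcup_jT_j(\alpha_j)$ satisfies $\sup_{[T]}F>M=\sup_TF$. Given the $\alpha_j$, this has probability at most $\eta$. ∎

## Appendix B: Proof of Theorem 3.3

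**Step 1: normalization.** Divide inputs and biases by any $\lambda>2\Lambda_S$, and replace each activation $\phi$ by $\phi(\lambda\,\cdot)/\lambda$. This divides $f$, $\Lambda_S$ and $B$ by $\lambda$. So it suffices to prove the bound $C(P+B)/\sqrt n$ when $\Lambda_S\le1/2$. This hypothesis passes to subsamples, and singletons give $\|\mathbf x_i\|_r\le1$.

Put
$$R_0=1,\qquad R_l=(1+a_l)R_{l-1}+e_l,\qquad Q_l=2R_l-R_l^{2/3}.$$
Then $\|\mathbf h_l(\mathbf x_i)\|_r\le R_l\le Q_l$. Define the symmetric set
$$K=\{\pm\mathbf 1\}\cup\{\mathbf u^T\mathbf h_l/Q_l:\ \|\mathbf u\|_p\le1,\ 0\le l\le k,\ \text{all networks}\}\subset[-1,1]^n.$$
Every output lies in $(c_{k+1}Q_k+c'_{k+1})[K]\subset2(P+B)[K]$. By Lemma A.2, it suffices to bound
$$\theta=\max\big\{|A|^{-1/2}\,\mathcal W(K|_A):\ A\ne\emptyset,\ |A|\text{ even}\big\}$$
by a constant. The case $n=1$ is trivial.

Suppose that $\theta$ exceeds a large constant depending on $p$. Replace the sample by a maximizing subsample. Now $n$ is even, and
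$$\mathcal W(K)=\theta\sqrt n,\qquad\mathcal W(K|_A)\le2\theta\sqrt{|A|}\quad\text{for all }A.\tag{4}$$
Let $s_j=\|x^j\|_2/\sqrt n$. The inequalities of Jensen and Khintchine give $\mathbb E\|\sum_i\epsilon_i\mathbf x_i\|_r\ge\sqrt{n/3}\,\|s\|_r$, so $\|s\|_r\le1$. Some $s_j$ is positive, since otherwise $K$ consists of constant vectors and $\theta\le1$.

**Step 2: the structure of a channel.** By (1), an inner neuron of block $l$ with weight row $\mathbf a$ and bias $b$ lies in $(\|\mathbf a\|_pQ_{l-1}+|b|)[K]$. These coefficients form a vector of $\ell_r$-norm at most $\omega_{l,1}(c_{l,1}Q_{l-1}+c'_{l,1})$. By Hölder's inequality, the outputs $v_{l,j}$ of the branch, including its last bias, satisfy
$$v_{l,j}\in\alpha_{l,j}[K],\qquad\|\alpha_l\|_r\le a_lQ_{l-1}+e_l,\tag{5}$$
for some nonnegative vector $\alpha_l$.

Put $\beta_0=0$ and $\beta_l=\mathbf I_l\beta_{l-1}+\alpha_l$. We have
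$$a_lQ_{l-1}+e_l\le(R_l-R_{l-1})\,(2-R_{l-1}^{-1/3})\le\int_{R_{l-1}}^{R_l}(2-u^{-1/3})\,du.$$
Summation gives
$$\|\beta_l\|_r\le\min\big\{Q_l-\tfrac12R_l^{2/3},\ 2R_l-2\big\}.\tag{6}$$

Fix a network and a block $l$, and write $\beta=\beta_l$. Tracing a coordinate of $\mathbf h_l$ backward along the shortcuts reaches at most one input coordinate, and different coordinates reach different inputs. A coordinate that reaches none, or reaches a zero column, lies in $\beta_j[K]$.

Call the other coordinates *active*, and label each by the input $j$ that it reaches. Let $\phi_1,\dots,\phi_l$ be the activations along its chain. Let $v_1,\dots,v_l$ be the branch outputs added to it, regarded as fixed vectors. Define $\psi_j=\phi_l\circ\dots\circ\phi_1$ and
$$U_j(t)=\phi_l\big(v_l+\phi_{l-1}(\cdots\phi_1(v_1+t))\big)-\psi_j(t).$$
Then $h_{l,j}=\psi_j(x^j)+U_j(x^j)$. The map $U_j$ acts separately on each sample point and is 2-Lipschitz there.

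For symmetric $T\supset K$ and any real $c$, we have
$$t\in c\mathbf 1+\alpha[T]\quad\Longrightarrow\quad U_j(t)\in(\beta_j+2\alpha)[T].\tag{7}$$
To prove this, set $c_0=c$ and $c_i=\phi_i(c_{i-1})$. Apply (1) to the recentered activations $\phi_i(\cdot+c_{i-1})-c_i\in\mathcal L$. After subtracting $c_l\mathbf 1$, the two terms of $U_j(t)$ lie in $(\beta_j+\alpha)[T]$ and $\alpha[T]$. The same statement holds on any subsample $A$, with $T\supset K|_A$.

**Step 3: a good choice of signs.** The variables in this step do not depend on the network. Take $F=F_z$ with $N=\lceil2\sqrt n\rceil$, so that Lemma A.1 holds with $\eta=e^{-4}$. Put $M=\sup_KF$ and $L=\theta^{2/3}$. Only indices with $s_j>0$ are used.

*Clipped inputs.* For $m\ge0$, let $\xi_{j,m}$ be $x^j/(2^ms_j)$ clipped to $[-1,1]$. Then $\|\xi_{j,m}\|_2\le2^{-m}\sqrt n$. Hence
$$X_j:=\sup_{m,\pm}F(\pm\xi_{j,m})\le\sum_m|\langle\epsilon,\xi_{j,m}\rangle|+\|z-\epsilon\|_1+4N$$
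has $L_{3r}$-norm at most $C\sqrt n$.

Also $M\ge\sup_K\langle\epsilon,t\rangle-\|z-\epsilon\|_1$. By (4), bounded differences and Markov's inequality, with probability at least $0.95$,
$$M\ge\theta\sqrt n/2,\qquad\sum_js_j^rX_j^{3r}\le(C\sqrt n)^{3r}.\tag{8}$$

Apply Lemma A.3 with $\mathcal A_j=\{(\pm\xi_{j,m},0):m\ge0\}$, exponent $3r$, and $\pi_j=s_j^r(\theta/C_1)^{3r}$. On the event (8), $y_j^-\le X_j/M$, so $V^-\ge0.99$ if $C_1$ is a large enough constant. Thus $\mathbb EV^+\ge0.9$, and $V^+\ge1/e$ with probability at least $0.8$. Writing $y_j=y_j^+$, this says
$$\sum_js_j^ry_j^{3r}\le(C_1/\theta)^{3r}.\tag{9}$$

*Large entries.* For $\tau=2^ms_j$ and an integer $\nu\ne0$, define
$$A_{j,m,\nu}=\{i:|\nu|\tau<x^j_i\operatorname{sgn}\nu\le(|\nu|+1)\tau\}.$$
On $A=A_{j,m,\nu}$, write $x^j=\nu\tau\mathbf 1+\tau\zeta$, where $\|\zeta\|_\infty\le1$. Put
$$Z_{j,m,\nu}=\sup\Big\{\sum_{i\in A}\epsilon_it_i:\ t\in\big[K|_A\cup\{\pm L\zeta\}\big]\Big\}.$$
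Lemma A.2, (4) and $L\le\theta$ give $\|Z_{j,m,\nu}\|_{L_{3r}}\le C\theta\sqrt{|A|}$.

Since $\sum_\nu\nu^2|A_{j,m,\nu}|\le4^{-m}n$, the Cauchy–Schwarz inequality gives $\sum_\nu\sqrt{|A_{j,m,\nu}|}\le2^{1-m}\sqrt n$. Therefore
$$Y_j=\sum_{m\ge0}2^{m/2}\sum_\nu Z_{j,m,\nu}$$
has $L_{3r}$-norm at most $C\theta\sqrt n$. With probability at least $0.9$,
$$\sum_js_j^rY_j^{3r}\le(C\theta\sqrt n)^{3r},\qquad\|z-\epsilon\|_1+\sup_{\psi\in\Psi}\Big\|\sum_i\epsilon_i\psi(\mathbf x_i)\Big\|_r\le C\sqrt n.\tag{10}$$
Fix an outcome satisfying (8), (9) and (10).

**Step 4: the contradiction.** Take any network, any $l$, and $\|\mathbf u\|_p\le1$. For active $j$, put $\bar\beta_j=s_j+\beta_j$ and $\chi_j=s_j^{1/3}\bar\beta_j^{2/3}$. By (6), $\|\bar\beta\|_r\le2R_l$. For any nonnegative numbers $H_j$, Hölder's inequality gives
$$\sum_j|u_j|\chi_jH_j\le(2R_l)^{2/3}\Big(\sum_js_j^rH_j^{3r}\Big)^{1/(3r)}.\tag{11}$$

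Let $m=m_j\ge0$ be the least integer with $2^m\ge L(\bar\beta_j/s_j)^{2/3}$. Put $\tau_j=2^ms_j$, so that $\tau_j\le2L\chi_j\le2L\bar\beta_j$. With $\bar x^j=\tau_j\xi_{j,m}$, decompose
$$h_{l,j}=U_j(\bar x^j)+\psi_j(x^j)+D_j,\qquad D_j=U_j(x^j)-U_j(\bar x^j).$$

For $\alpha>y_j$ we have $\bar x^j\in\tau_j\alpha[T_j(\alpha)]$. Apply (7) and let $\alpha\downarrow y_j$ to obtain
$$F(\pm U_j(\bar x^j))\le M(\beta_j+4L\chi_jy_j).\tag{12}$$
Inactive coordinates satisfy $F(\pm h_{l,j})\le M\beta_j$, since (9) implies $\sup_{[K]}F=M$.

The vector $D_j$ vanishes outside the sets $A_{j,m,\nu}$. On each such set $A$, the vector $\bar x^j$ is constant. Two applications of (7) give
$$D_j|_A\in(2\beta_j+2\tau_j/L)\big[K|_A\cup\{\pm L\zeta\}\big].$$
Consequently
$$|\langle\epsilon,D_j\rangle|\le6\bar\beta_j2^{-m/2}Y_j\le6L^{-1/2}\chi_jY_j.$$

Let $\Delta=\sum_{j\text{ active}}u_j(\psi_j(x^j)+D_j)$. Coordinatewise, $|\psi_j(x^j)|\le|x^j|$ and $|D_j|\le2|x^j|$. Hence $\|\Delta\|_\infty\le3$. By (10) and (11),
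$$F(\Delta)\le\langle\epsilon,\Delta\rangle+3\|z-\epsilon\|_1+12N\le C\sqrt n+C\theta^{2/3}\sqrt n\,R_l^{2/3}.$$

Now use sublinearity of $F$, then (12), (11), (9), and $M\ge\theta\sqrt n/2$. We get
$$F(\mathbf u^T\mathbf h_l)\le M\big(\|\beta_l\|_r+C\theta^{-1/3}R_l^{2/3}\big).$$
If $C\theta^{-1/3}\le1/4$, then (6) yields
$$F(\mathbf u^T\mathbf h_l/Q_l)\le M\Big(1-\frac1{4Q_k}\Big)$$
for every network, $l$ and $\mathbf u$. Also $F(\pm\mathbf 1)=0$. This contradicts $M=\sup_KF>0$. So $\theta$ is bounded by a constant depending only on $p$. ∎

## Appendix C: Proof of Theorem 3.4

The claimed bounds are nondecreasing in $n$, so it suffices to treat the full sample.

**Learned activations.** Let $\pi_j(u)$ be the fraction of indices $i$ with $|x_i^j|>u$. Put
$$\ell_j=\int_0^1\sqrt{\pi_j(u)}\,du,\qquad\mu_j=\frac1n\sum_i|x_i^j|^r,\qquad\text{so that }\sum_j\mu_j\le1.$$
Writing $\phi$ as the integral of its derivative gives
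$$\sup_{\phi\in\mathcal L}|\langle\epsilon,\phi(x^j)\rangle|=\int_0^1\Big(\Big|\sum_i\epsilon_i1\{x_i^j>u\}\Big|+\Big|\sum_i\epsilon_i1\{x_i^j<-u\}\Big|\Big)du.\tag{13}$$
By the inequalities of Minkowski and Khintchine, this has $L_r$-norm at most $C\sqrt n\,\ell_j$. It remains to bound $\|\ell\|_r$. We use $\pi_j(u)\le\min\{1,\mu_ju^{-r}\}$, and $\pi_j(u)=0$ for $u\ge(n\mu_j)^{1/r}$.

* If $r>2$, integration gives $\ell_j\le\frac r{r-2}\mu_j^{1/r}$. Thus $\|\ell\|_r\le C$.
* If $r<2$, it gives $\ell_j\le\frac2{2-r}\min\{\mu_j^{1/2},\,n^{1/r-1/2}\mu_j^{1/r}\}$. Thus $\|\ell\|_r\le C\min\{n,d_0\}^{1/r-1/2}=C\kappa$.
* If $r=2$ and $\pi_j$ vanishes beyond $b$, Cauchy–Schwarz gives $\ell_j\le a+\sqrt{\mu_j\log(b/a)}$ for $0<a\le b$. Take $(a,b)=(d_0^{-1/2},1)$ or $(\sqrt{\mu_j},\sqrt{n\mu_j})$. Thus $\|\ell\|_2\le C\sqrt{\log(2\min\{n,d_0\})}$.

**Fixed activations and $p=2$.** Let $\psi_{l,j}$ be the skeleton map applied to input $j$ up to block $l$, set to zero once that coordinate is discarded. Let $T_l$ be the matrix with columns $\psi_{l,j}(x^j)$. Its rows have Euclidean norm at most $1$. With $G_l=T_lT_l^T$, it suffices to show that $\mathbb E\max_l\epsilon^TG_l\epsilon\le Cn$.

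Fix $\delta\in(0,1]$ and put $s_j=\|x^j\|_2/\sqrt n$. Split $T_l=T_l'+T_l''$, where $T_l''$ keeps the positions with $|x_i^j|>s_j/\delta$. Each column has at most $\delta^2n$ such positions. By Cauchy–Schwarz in each column,
$$\|(T_l'')^Ty\|_2^2\le\delta^2n\sum_{i,j}(T_l)_{ij}^2y_i^2\le\delta^2n\|y\|_2^2 .$$

Let $\lambda_{l,j}$ be the length of the interval $J_{l,j}=\psi_{l,j}([-s_j/\delta,s_j/\delta])$, which contains $0$. These lengths are nonincreasing in $l$, and $\Gamma_l=\sum_j\lambda_{l,j}^2\le4/\delta^2$.

For $l<l'$, write $\psi_{l',j}=\phi\circ\psi_{l,j}$ with $\phi\in\mathcal L$. By (2), some sign $\eta_j$ satisfies
$$\sup_{u\in J_{l,j}}|u-\eta_j\phi(u)|\le\int_{J_{l,j}}(1-\eta_j\phi')\le2(\lambda_{l,j}-\lambda_{l',j}).$$
With $D=\operatorname{diag}(\eta_j)$, it follows that $\|T_l'-T_{l'}'D\|_F^2\le4n(\Gamma_l-\Gamma_{l'})$.

Group the indices $l$ by the value of $\lfloor\Gamma_l/\delta^2\rfloor$. There are at most $5\delta^{-4}$ groups. Within a group, $\|T_l-T_{l'}D\|_{\rm op}\le4\delta\sqrt n$, so $\|G_l-G_{l'}\|_F\le8\delta n$.

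By the Hanson–Wright inequality [Rudelson and Vershynin, 2013], $\epsilon^TG\epsilon-\operatorname{tr}G$ has subexponential norm at most $C\|G\|_F$. For a centered process with subexponential increments, the expected supremum is at most a constant times the integral of the logarithmic covering number [Ledoux and Talagrand, 1991, Chapter 11]. Hence
$$\mathbb E\max_l\epsilon^TG_l\epsilon\le n+Cn\int_0^1\log(5\delta^{-4})\,d\delta\le Cn.\qquad∎$$

## Appendix D: Proofs of Theorem 3.5 and Corollaries 5.1–5.3

**Upper bound.** For $p>1$, combine Theorems 3.3 and 3.4.

For $p=1$, let $T=\{\pm\mathbf 1\}\cup\{\pm x^j/\kappa:j\le d_0\}$. The maximal inequality for finite classes gives $\mathcal W(T)\le C\sqrt n$. By (1) and induction, each coordinate of $\mathbf h_l$ lies in $R_l[T]$, where $R_0=\kappa$ and $R_l=(1+a_l)R_{l-1}+e_l$. So $f\in(\kappa P+B)[T]$, and Lemma A.2 applies. This argument also allows learned activations and admissible shortcuts.

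**Lower bound.** In dimension $m$, let $u_m=u_m^*$ be the last basis vector if $q\le r$. Otherwise let $u_m=m^{-1/r}\mathbf 1$ and $u_m^*=m^{-1/p}\mathbf 1$. Write $u=u_d$ and $u^*=u_d^*$. For any *probe* $\mathbf a$ with $\|\mathbf a\|_p\le1$, the matrices
$$\mathbf W_{l,1}=c_{l,1}\omega_{l,1}\,u_{d_{l,1}}\mathbf a^T,\qquad\mathbf W_{l,2}=c_{l,2}\omega_{l,2}\,u\,(u^*_{d_{l,1}})^T$$
satisfy the constraints. They give the branch output $a_l(\mathbf a^T\mathbf h_{l-1})_+u$.

Choose a nonnegative sample as follows.

* For $1<p\le2$, repeat one basis vector.
* For $p>2$, spread the sample evenly over $\min\{n,d_0\}$ basis vectors.
* For $p=1$, split the sample evenly into $\min\{n,\lfloor\log_2(d_0+1)\rfloor\}$ groups. Use the indicators of the nonempty unions of groups as input coordinates, and set any other coordinates to zero.

In each case, Khintchine's inequality gives $\mathbb E\|(\sum_i\epsilon_i\mathbf x_i)_+\|_r\ge c\kappa\sqrt n$. After zero padding, $\langle u^*,\mathbf x_i\rangle$ is nonnegative and independent of $i$.

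For $\mathbf v\ge0$ with $\|\mathbf v\|_p\le1$, put $\tilde{\mathbf v}=\frac12(\mathbf v,-\mathbf v,\mathbf 0)\in\mathbb R^d$. This vector is orthogonal to $u$. Define $\lambda_0=0$ and $\lambda_l=\lambda_{l-1}+a_l\max\{1,\lambda_{l-1}\}$. In block $l$, use zero biases and the probe $\tilde{\mathbf v}$ if $\lambda_{l-1}<1$, and the probe $u^*$ otherwise. In the first block the probe is restricted to $\mathbb R^{d_0}$. On the sample,
$$\mathbf h_l=\mathbf x+\big(\tfrac12\lambda_l\mathbf v^T\mathbf x+\mu_l\big)u\ge0,$$
where $\mu_l\ge0$ does not depend on $\mathbf v$ or $\mathbf x$.

If $l_0$ is the first index with $\lambda_{l_0}\ge1$, then $\prod_{l<l_0}(1+a_l)\le e$ and $1+a_{l_0}\le2\lambda_{l_0}$. If there is no such index, the whole product is at most $e$. So $\max\{1,\lambda_k\}\ge\prod_l(1+a_l)/(2e)$.

Read out with $c_{k+1}$ times the probe given by the same rule. The class then contains $P'\mathbf v^T\mathbf x+\mu$ for all such $\mathbf v$, with fixed $\mu$ and $P'\ge P/(4e)$. Therefore $\hat{\mathfrak R}_S\ge c\kappa P/\sqrt n$.

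Next use the probe $u^*$ throughout, with biases $c'_{l,1}\omega_{l,1}u_{d_{l,1}}$, $c'_{l,2}\omega_{l,2}u$ and $c'_{k+1}$. The output is constant on the sample and at least $B$. The class also contains $0$, so $\hat{\mathfrak R}_S\ge cB/\sqrt n$. ∎

**Corollary 5.1.** Repeating Hölder's inequality through a branch gives (5), and $\|\mathbf h_l\|_r\le R_l$, with the stated $a_l$ and $e_l$. The same holds for the induction used when $p=1$. The branches enter the upper bounds nowhere else. ∎

**Corollary 5.2.** The upper bounds were proved above. For sharpness, take one block with identity shortcut, $a_1\le1$ and $B=0$, and use zero residual weights.

Put $m=\min\{n,d_0\}$ and $H=\sum_{i\le m}1/i$. Repeat each cyclic shift of $((iH)^{-1/2})_{i\le m}$ exactly $\lfloor n/m\rfloor$ times, and fill the remaining points and coordinates with zeros. Then $\ell_j\ge c\sqrt{H/m}$ for $j\le m$. The activations can be optimized separately in each coordinate. By (13) and the inequalities of Khintchine and Jensen, $\hat{\mathfrak R}_S\ge cP\sqrt{H/n}$. ∎

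**Corollary 5.3.** Subtract from each neuron its value at $\mathbf x=\mathbf 0$. Then $f-f(\mathbf 0)$ is a network without biases, with activations of the form $\sigma(\cdot+u_0)-\sigma(u_0)\in\mathcal L$. The constant $f(\mathbf 0)$ contributes at most $B_0/\sqrt n$. Corollary 5.2 now settles $p\ne2$.

For ReLU, the recentered activations and their compositions have the form $\phi_b(u)=\max\{u,b\}-\max\{0,b\}$, with $b\in[-\infty,\infty)$. As $b$ increases, $\phi_b(u)$ moves monotonically from $u$ to $0$. For $b<b'$, this gives
$$\|\phi_b(x^j)-\phi_{b'}(x^j)\|_2^2\le\|\phi_b(x^j)\|_2^2-\|\phi_{b'}(x^j)\|_2^2.$$
So these vectors are covered by $1+\delta^{-2}$ balls of radius $\delta\|x^j\|_2$. Dudley's inequality bounds the $L_2$-norm of $\sup_b|\langle\epsilon,\phi_b(x^j)\rangle|$ by $C\|x^j\|_2$. Hence $\Lambda_S\le C$ for $p=2$, and Theorem 3.3 applies. ∎

## Appendix E: Proof of Theorem 6.1

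The case $p=1$ was proved in Appendix D, so let $p>1$. In this appendix, $[T]$ denotes the smallest symmetric convex set that contains $T$ and is stable under $t\mapsto t_+$. Write $t=t_+-t_-$. For a standard Gaussian vector $g$ and $N\ge1$, define the sublinear function
$$F(t)=\langle g,t\rangle+N(\|t_+\|_2+\|t_-\|_2).$$

**Lemma E.1.** *For every nonempty bounded symmetric $T$, we have $\mathbb P(\sup_{[T]}F>\sup_TF)\le2e^{-N^2/2}$.*

*Proof.* By separability, it suffices to replace $[T]$ by a finite symmetric set $U$ containing derivations of all its elements. Order $U$ by rank, as in Lemma A.1, using convex combinations and the maps $s\mapsto\pm s_+$. On the event in question, the first maximizer is $\pm s_+$ for some $s$ of lower rank, and $F(\pm s_+)>F(\pm s)$.

Consider the plus sign. Fix such an $s$ for each possible first maximizer $t=s_+$, and let $E_t$ be the corresponding set of vectors $g$. If $E_t$ is nonempty, then $s_-\ne0$, and $v_t=s_-/\|s_-\|_2$ satisfies $\langle g,v_t\rangle>N$ on $E_t$.

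Replacing $g$ by $g-Nv_t$ leaves $F(t)$ unchanged and does not increase $F$ at any nonnegative vector. So $t$ remains the first maximizer among the nonnegative elements of $U$. The sets $E_t-Nv_t$ are therefore disjoint.

On $E_t$ we have $\|g-Nv_t\|_2^2\le\|g\|_2^2-N^2$. Thus $\mathbb P(E_t)\le e^{-N^2/2}\,\mathbb P(E_t-Nv_t)$. Sum over $t$, and treat the minus sign symmetrically. ∎

Take $N=\sqrt{2\log(100(k_0+1))}$. Lemma A.3 applies to this hull with the same proof, and $\eta=1/(50(k_0+1))$.

Put $R_0=\kappa$ and $R_l=(1+a_l)R_{l-1}+e_l$. Define $K$ as in Appendix B with $R_l$ in place of $Q_l$, and let $M=\sup_KF$. By homogeneity of ReLU, (5) holds with $R_{l-1}$ in place of $Q_{l-1}$. The vectors $\beta_0=0$, $\beta_l=|\mathbf I_l|\beta_{l-1}+\alpha_l$ then satisfy $\|\beta_l\|_r\le R_l-\kappa$.

Divide the blocks into at most $k_0+1$ stages, starting one at block $1$ and one at each non-coordinate shortcut. For a stage starting at block $l$, let $\mathcal A_j$ consist of the pairs
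$$\big(\pm(\mathbf I_l\mathbf h_{l-1})_j,\ (|\mathbf I_l|\beta_{l-1})_j\big)$$
over all networks. For stage $i$, Lemma A.3 gives vectors $y^{i,\pm}$ and variables $V_i^\pm=\exp(-(2\|y^{i,\pm}\|_r/\kappa)^r)$ with $\mathbb E(V_i^--V_i^+)\le\eta$.

Suppose that $y^{i,+}$ is finite. Within stage $i$, a coordinate $h_{l,j'}$ descending from the incoming coordinate $j$ lies in $(\beta_{l,j'}+\alpha)[T_j(\alpha)]$ for all $\alpha>0$. A coordinate descending from none lies in $\beta_{l,j'}[K]$. So at every block of the stage,
$$F(\pm h_{l,j'})\le M(\beta_{l,j'}+\tilde y_{j'}),\qquad\|\tilde y\|_r\le\|y^{i,+}\|_r,\tag{14}$$
where $\tilde y$ is obtained from $y^{i,+}$ by the coordinate shortcuts of the stage.

Sublinearity and admissibility now give $\|y^{i+1,-}\|_r\le\|y^{i,+}\|_r$. Hence $V_{i+1}^-\ge V_i^+$, which also holds trivially if $y^{i,+}$ is not finite. It follows that
$$\min_iV_i^+\ge V_1^--\sum_i(V_i^--V_i^+).$$

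Let $X=\|(\max_\pm F(\pm x^j))_j\|_r$. Theorem 3.4 and Khintchine's inequality give $\|(\|x^j\|_2)_j\|_r\le C\kappa\sqrt n$, so $\mathbb EX\le CN\kappa\sqrt n$. With probability more than $1/2$, all of the following hold:
$$X\le CN\kappa\sqrt n,\qquad F(\pm\mathbf 1)\le CN\sqrt n,\qquad\sum_i(V_i^--V_i^+)\le\tfrac15,\qquad\sup_{[K]}F=M.$$

On this event, suppose that $M>\max\{4X/\kappa,F(\mathbf 1),F(-\mathbf 1)\}$. Then $\|y^{1,-}\|_r\le X/M\le\kappa/4$, so $\min_iV_i^+\ge e^{-1/2}-1/5>1/e$. Thus $\|y^{i,+}\|_r\le\kappa/2$ in every stage. By (14), $F(\mathbf u^T\mathbf h_l)\le M(R_l-\kappa/2)$ for $l\ge1$ and $\|\mathbf u\|_p\le1$. The same holds for $l=0$, since $X\le M\kappa/4$. This contradicts $M=\sup_KF$.

The median of $\sup_{[K]}\langle g,t\rangle$ is therefore at most $CN\sqrt n$. Since $[K]\subset[-1,1]^n$, Gaussian concentration gives the same bound for the mean. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, and every output lies in $(\kappa P+B)[K]$. ∎
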